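# The worst-case cost of variable sample size methods for well-conditioned stochastic linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sample average of the squared min-function residual of a stochastic linear complementarity problem with $N\ge2$ scenarios is considered. The scenario matrices lie within distance $\theta\le1/2$ of the identity, the initial objective value is at most $\Delta$, and the dimension is unrestricted. For $11\varepsilon^2\le\Delta$ and $\chi=\theta^2\Delta/\varepsilon^2$, the worst-case number of matrix-vector oracle calls that a randomized method needs to find an $\varepsilon$-stationary point is shown to be
$$\min\{N,\Delta/\varepsilon^2\}+\chi\min\{N,\chi\}$$
up to absolute constant factors. The lower bound holds for symmetric positive definite scenarios, in a dimension exponential in the number of calls. If $N\le\chi$, a projected gradient method that always uses the full sample is therefore optimal. In this range no combination of sample size scheduling, smoothing, spectral steps and variance reduction improves the worst-case cost by more than a constant factor. For smooth finite sums, in contrast, a factor $\sqrt N$ can be saved.

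**Key words.** Stochastic linear complementarity problems, expected residual minimization, variable sample size, oracle complexity, lower bounds

**AMS subject classifications.** 90C33, 90C15, 90C60

## 1 Introduction

Given a random matrix $M(\omega)\in R^{n,n}$ and a random vector $q(\omega)\in R^n$, the stochastic linear complementarity problem (SLCP) is the system
$$x\ge0,\quad M(\omega)x+q(\omega)\ge0,\quad x^T(M(\omega)x+q(\omega))=0 .$$
As a rule no single $x$ satisfies it for all $\omega$, so Chen, Fukushima [4] proposed to minimize the expected squared residual. With the min function and $N$ sampled scenarios $(M_j,q_j)$, this leads to the problem
$$f(x)=\frac1N\sum_{j=1}^N\|\min\{x,M_jx+q_j\}\|^2\to\min,\quad x\ge0. \tag{1}$$

Krejić et al. [12] solve (1) by a smoothing Barzilai-Borwein method that adapts the number of scenarios used in each iteration, following Krejić, Krklec [11]. They assume that the iterates are bounded and that the estimated sampling error stays away from zero. They then prove that the full sample is eventually used and that all accumulation points are Clarke stationary. The purpose of varying the sample size is to reduce the cost, and the evidence for this reduction is numerical. We ask how large a reduction can be guaranteed, by this method or by any other.

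For smooth finite sums the answer is known. Consider a small tolerance $\varepsilon$, with the smoothness constant and the initial gap fixed. Deterministic methods need order $N\varepsilon^{-2}$ evaluations of summands, see Emmenegger et al. [6]. Alternating between the full sample and small random samples reduces this to $\sqrt N\varepsilon^{-2}$, see Fang et al. [7] and, for constrained problems, Wang et al. [17]. The latter order is optimal under mean-square smoothness [7], [20], and Peng et al. [13] recently proved that it is optimal when each summand is smooth. Arjevani et al. [1] proved an $\varepsilon^{-4}$ lower bound for stochastic gradients of bounded variance, which extends to sufficiently long finite sums.

These results do not determine the cost of (1). The $\sqrt N$ upper bound does not apply, since the summands have kinks. The lower bounds use specially designed black-box functions, whereas a summand of (1) is given by one matrix and one vector, and a method can multiply the matrix by any vector it likes.

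In this paper we determine the cost when $\|M_j-I\|\le\theta\le1/2$ and $f(x^0)\le\Delta$. Each scenario alone is then solved by a contraction. For $N\ge2$ and $11\varepsilon^2\le\Delta$, the optimal worst-case number of oracle calls, over all dimensions, has the order
$$\min\{N,\Delta/\varepsilon^2\}+\chi\min\{N,\chi\},\qquad \chi=\theta^2\Delta/\varepsilon^2 . \tag{2}$$
The main part is the lower bound, which holds for all randomized methods. For fixed $\theta,\Delta$ and $N\le\chi$ it has the order $N\varepsilon^{-2}$, a factor $\sqrt N$ above the bounds of [7], [13], [20], and it is attained without subsampling. This range contains the setting of [12], where a fixed sample average problem is solved to increasing accuracy. We prove more: a method that makes fewer than a constant multiple of $\chi\min\{N,\chi\}$ calls can be kept at a distance of order $\theta\sqrt\Delta$ from every $\varepsilon$-stationary point.

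The hard problems have exponentially large dimension, and we make no attempt to obtain good constants. The result thus limits dimension-free guarantees. It does not contradict the savings observed in [12] on particular test problems.

Several ingredients are borrowed. Chains of variables that must be discovered in order are used in Carmon et al. [3]. Giving different chains to different summands goes back to Woodworth, Srebro [18] and to [7], [20]. Hiding a rank-one matrix in Gaussian noise, with a geometric bound on the growth of information, follows Simchowitz et al. [15] and Price, Woodruff [14]. We also use the classical almost isometric embedding of Euclidean space into $\ell_1$ [8]. The new ingredient is a chain built from the kinks of the min function. In it a scenario of weight $1/N$, with a matrix close to the identity, has sole control of the progress, while terms shared by half of the scenarios supply the decrease of $f$.

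Section 2 contains the oracle model and two auxiliary results. The algorithm that attains (2) is stated in Section 3 and the model for the hard problems in Section 4. The bounds are proved in Section 5.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $\mathbf 1$ for a vector of ones, and $s_+$ for the componentwise positive part of $s$. The generalized gradient of Clarke [5] is denoted by $\partial f$. The problem class is given by the following assumption.

**A 1.** *$\|M_j-I\|\le\theta$ for all $j$, where $0<\theta\le1/2$, and a point $x^0\ge0$ with $f(x^0)\le\Delta$ is given.*

**Definition 1.** *A point $x\ge0$ is $\varepsilon$-stationary if*
$$r(x):=\min_{g\in\partial f(x)}\|\min\{x,g\}\|\le\varepsilon .$$

The points with $r(x)=0$ are exactly the Clarke stationary points of (1). The map $g\mapsto\min\{x,g\}$ is nonexpansive, and
$$\|\min\{x,g\}\|\le\|\min\{x,tg\}\|\le t\|\min\{x,g\}\|,\qquad x\ge0,\ t\ge1. \tag{3}$$

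**Definition 2.** *An oracle call specifies an index $j$ and any $x\in R^n$, and returns $q_j$, $M_jx$ and $M_j^Tx$. A method knows $n,N,\theta,\Delta,\varepsilon$ and $x^0$. Its calls and its output are arbitrary measurable functions of a random seed and of the previous answers.*

Put $B_j=I-M_j$, $b_j=-q_j$ and $P_j(x)=(B_jx+b_j)_+$. Then
$$f(x)=\frac1N\sum_{j=1}^N\|x-P_j(x)\|^2 .$$
The smoothing function $f(x,\mu)$ of [12] and of Zhang, Chen [19] is obtained by replacing the positive part by $\pi_\mu$, where $\pi_\mu(s)=(s+\mu/2)^2/(2\mu)$ for $|s|<\mu/2$ and $\pi_\mu(s)=s_+$ otherwise. The value and the gradient of one smoothed summand cost two calls, for any $\mu>0$. Definition 2 therefore includes the method of [12], with any rules for the sample size, the smoothing parameter and the step length.

Let $\mathcal D(s)$ be the set of diagonal matrices $D$ with entries in $[0,1]$ such that $Ds=s_+$. The next lemma rests on the fact that the kinks of $f$ at feasible points are concave.

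**Lemma 1.** *Let $\|B_j\|\le1/2$ for all $j$, and let $x,x'\ge0$.*

a) $\partial f(x)=\big\{\frac2N\sum_j(I-B_j^TD_j)(x-P_j(x)):\ D_j\in\mathcal D(B_jx+b_j)\big\}$.

b) *$f(x')\le f(x)+g^T(x'-x)+5\|x'-x\|^2$ for every $g\in\partial f(x)$.*

c) *For every $\mu>0$ one can change each $b_j$ by at most $\sqrt n\mu/2$ in norm so that the changed problem satisfies $r(x)\le\|\min\{x,\nabla f(x,\mu)\}\|+2\sqrt n\mu$.*

*Proof.* a) As a function of $x'$, each scalar term of $f$ is $(x'_i-s(x')_+)^2$ with $s$ affine. It is smooth near $x$ unless $s(x)=0$. In that case write it as
$$-2x_is(x')_++\big[(x_i')^2+s(x')_+^2-2(x'_i-x_i)s(x')_+\big].$$
The first part is concave in $x'$. The bracket is strictly differentiable at $x$, with the same gradient as $(x_i')^2$. The formula follows from the sum rule for convex subdifferentials.

b) Let $a,a'\ge0$, $b,b'\in R$ and $t\in[0,1]$ satisfy $\min\{a,b\}=(1-t)a+tb$. Then
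$$\min\{a',b'\}^2\le((1-t)a'+tb')^2+(b'-b)^2 .$$
Indeed, the first term suffices if $b'\ge0$ and the second suffices if $b'<0\le b$. If $b,b'<0$, then $t=1$ and the first suffices again. Summation gives
$$f(x')\le\frac1N\sum_j\Big(\|x-P_j(x)+(I-D_jB_j)(x'-x)\|^2+\|M_j(x'-x)\|^2\Big).$$
Both $I-D_jB_j$ and $M_j$ have norm at most $3/2$, which proves b).

c) Let $s_j=B_jx+b_j$, and obtain $s_j'$ by setting to zero the entries of modulus less than $\mu/2$. Replace $b_j$ by $b_j+s_j'-s_j$. Then $\mathrm{diag}\,\pi_\mu'(s_j)\in\mathcal D(s_j')$, and both $\|s_j'-s_j\|$ and $\|\pi_\mu(s_j)-(s_j')_+\|$ are at most $\sqrt n\mu/2$. By a), $\nabla f(x,\mu)$ is within $2\sqrt n\mu$ of a generalized gradient of the changed problem. □

The second lemma shows how many kinks together imitate the gradient of the Euclidean norm. Let $\kappa=(2\pi)^{-1/2}$.

**Lemma 2.** *For every $k$ and $\eta\in(0,1/3]$ there are an integer $L$ and a matrix $G\in R^{2L,k}$ with the following properties, where $e=\mathbf 1/\sqrt{2L}$. First, $G^Te=0$ and $\|G\|^2\le4/3$. Second, if $z\ne0$, $\eta\le\eta'\le1$, $\|s-Gz\|\le\eta'\|z\|$ and $D\in\mathcal D(s)$, then*
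$$\|G^TD(Gz)_+-z/2\|\le2\eta'\|z\|,\qquad \big\|G^TDe-\kappa z/\|z\|\big\|\le3\sqrt{\eta'} .$$

*Proof.* Take $L$ independent standard Gaussian vectors and their negatives, divided by $\sqrt{2L}$, as the rows of $G$. Then $G^Te=0$ and $G^T(Gz)_+=G^TGz/2$. By the law of large numbers and compactness of the sphere, for large $L$ there is a realization with
$$\|G^TG-I\|\le\eta,\qquad \big|e^T(Gz)_+-\kappa\|z\|\big|\le\eta\|z\|\quad\text{for all }z .$$
Since $Ds_+=s_+$, we have $\|(D-I)(Gz)_+\|\le\eta'\|z\|$, and the first estimate follows.

For every $z'$ we have $e^TDGz'\le e^T(Gz')_+$, so $\|G^TDe\|\le\kappa+\eta'$. Moreover,
$$e^TDGz\ge e^Ts_+-\eta'\|z\|\ge(\kappa-3\eta')\|z\| .$$
The square of the second norm is thus at most $(\kappa+\eta')^2-2\kappa(\kappa-3\eta')+\kappa^2\le9\eta'$. □

## 3 The algorithm

The upper bound is attained by a mini-batch projected gradient method, as in Ghadimi et al. [9], with a control variate in the manner of Johnson, Zhang [10]. An initial averaging step provides the correct dependence on $\theta$. No smoothing is used.

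A *sample of size $S$* means all $N$ indices if $S\ge N$, and $S$ fresh independent uniform indices otherwise. Let $D_j(x)$ be the diagonal matrix that indicates the positive entries of $B_jx+b_j$, and put
$$Y_j(x)=P_j(x)-P_j(x^0)+B_j^TD_j(x)(x-P_j(x)).$$

**ALGORITHM 1.**

**S0** Set $N_0=\lceil8\cdot10^4\Delta/\varepsilon^2\rceil$, $N_1=\lceil2\cdot10^7\chi\rceil$ and $K=\lceil10^4(1+\chi)\rceil$.

**S1** Let $x^1$ be the average of $P_j(x^0)$ over a sample of size $N_0$.

**S2** For $k=1,\dots,K$, let $\bar Y^k$ be the average of $Y_j(x^k)$ over a sample of size $N_1$, and set
$$\hat g^k=2(x^k-x^1-\bar Y^k),\qquad x^{k+1}=(x^k-\hat g^k/16)_+ .$$

**S3** Return one of $x^1,\dots,x^K$, chosen uniformly at random.

If $N\le\chi$, every step uses the full sample and $\hat g^k\in\partial f(x^k)$.

## 4 The model problem

Fix integers $m,T$ with $2\le m\le\min\{N,T\}$, and let $\tau=\theta/20$. The model consists of $m$ chains, each with $T$ sites. It also depends on a block dimension $d$, which is chosen last.

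In this construction and its analysis, $O(t)$ denotes a quantity of norm at most $(T/\theta)^Ct$ for some absolute constant $C$. In particular, such bounds do not depend on $d$. We set $\eta=(\theta/T)^{C_0}$, where $C_0$ is a sufficiently large absolute constant. Notice that $T/\theta\ge4$.

Site $t$ of chain $i$ has four *nodes* $v=(i,t,1),\dots,(i,t,4)$. Each node carries a unit vector $u_v\in R^d_+$. Nodes of types 1 and 2 also carry a block of variables $y_v\in R^d$, and $y$ is the vector of all these blocks. Within one chain we drop the index $i$ and write
$$a_t=u_{t1}^Ty_{t1},\qquad c_t=u_{t2}^Ty_{t2},\qquad \zeta_t=c_{t-1}+a_t-2c_t,\qquad c_0=1. \tag{4}$$

The problem is assembled from *elements*. Element $l$ has an affine map $Z_l(y)$ with linear part $A_l$, two parameters $\delta_l,\Lambda_l>0$, and a set of scenarios, called its *owners*. Let $w_l$ be the fraction of scenarios that own $l$, and put
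$$\gamma_l=\tfrac12w_l(1-w_l)\tau^2,\qquad h_l=\frac{\Lambda_l}{\kappa\tau w_l(1-w_l)},\qquad z_l(y)=\tau\,(\delta_l,Z_l(y)).$$
Choose disjoint sets $J_1,\dots,J_m$ of $\lfloor N/m\rfloor$ scenarios each. There are two kinds of elements.

**Site elements.** Each site has one element, owned by the first $\lfloor N/2\rfloor$ scenarios, so $1/3\le w_l\le1/2$. It has $\delta_l=1$, $\Lambda_l=\sqrt5(1/2+\gamma_l)$ and
$$Z_l(y)=u_{t3}u_{t1}^Ty_{t1}+u_{t3}u_{t2}^Ty_{t2}=(a_t+c_t)u_{t3}. \tag{5}$$

**Chain elements.** Chain $i$ has one element, owned by $J_i$, so $1/(2m)\le w_l\le1/m$. It has $\delta_l=\sqrt{T/m}$ and $\Lambda_l=\delta_l/200$. The vector $Z_l(y)\in R^{Td}$ has the blocks
$$u_{t4}u_{t-1,2}^Ty_{t-1,2}+u_{t4}u_{t1}^Ty_{t1}-2u_{t4}u_{t2}^Ty_{t2}=\zeta_tu_{t4},\qquad t=1,\dots,T. \tag{6}$$
For $t=1$ the first term is replaced by the constant vector $u_{14}$.

For each element take $G_l$ and $e_l$ from Lemma 2, with $k$ the length of $z_l$. Introduce a further block of variables $p_l$ with the same length as $e_l$. Let $\Gamma_l$ be the linear part of $y\mapsto G_lz_l(y)$. With $x=(y,p)$, define
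$$x^0=\big(0,(h_le_l)_l\big),\qquad \bar R=3(\|x^0\|+1+\sqrt m).$$
The data $(\bar B_j,\bar b_j)$ of the model problem are given by
$$[\bar B_jx+\bar b_j]_y=\sum_{l\text{ owned by }j}\Gamma_l^Tp_l-\bar R\,\mathbf 1,\qquad
[\bar B_jx+\bar b_j]_{p_l}=\begin{cases}G_lz_l(y),&j\text{ owns }l,\\ h_le_l,&\text{otherwise.}\end{cases} \tag{7}$$

We record some bounds. The number of elements and the quantities $1/\tau,\delta_l,h_l,\bar R$ are all $O(1)$.

Each $\bar B_j$ is symmetric. The linear parts of the maps (5), stacked together, have squared norm $2$. Those of the maps (6) have squared norm at most $1+3^2=10$. Hence
$$\|\bar B_j\|\le\tau\sqrt{12\cdot4/3}=\theta/5. \tag{8}$$

Next, $h_l\ge400\Lambda_l\ge\delta_l$, and $\|Z_l(0)\|\le2$ gives $\|G_lz_l(0)\|\le\delta_l$. Consequently $\|(\bar b_j)_+\|\le\|x^0\|$. Since $G_l^Te_l=0$, the $y$-part of every residual vanishes at $x^0$. Using $\sum_l\Lambda_l^2/w_l\le4mT$, we obtain
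$$f(x^0)=\sum_lw_l\|h_le_l-(G_lz_l(0))_+\|^2\le2\sum_lw_lh_l^2\le\frac{16\pi}{\tau^2}\sum_l\frac{\Lambda_l^2}{w_l}\le\frac{300^2\,mT}{\theta^2}. \tag{9}$$

A problem is called *$\eta$-close* to the model if $\|B_j-\bar B_j\|\le\eta$ and $\|b_j-\bar b_j\|\le\eta$ for all $j$. By (8) and the choice of $\eta$, such a problem has $\|B_j\|\le\theta/2\le1/4$.

## 5 Complexity analysis

We first analyze Algorithm 1. The lower bound then takes three stages. We study a single chain, deduce that an approximately stationary point must reproduce most of the vectors $u_v$, and show that after a small random perturbation one call uncovers at most one site.

**Theorem 1.** *Suppose that A1 holds and $\varepsilon^2\le\Delta$. Then Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $3/4$. Its number of calls is at most an absolute constant times* (2).

*Proof.* The algorithm makes at most $\min\{N,N_0\}+3K\min\{N,N_1\}$ calls. This has the stated order because $(1+\chi)\min\{N,1+\chi\}\le4(1+\chi\min\{N,\chi\})$.

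Let $P=\frac1N\sum_jP_j$ and $V(x)^2=\frac1N\sum_j\|P_j(x)-P(x)\|^2$ with $V\ge0$. Both $P$ and $V$ are $\theta$-Lipschitz, and
$$f(x)=\|x-P(x)\|^2+V(x)^2,\qquad \|x-x'\|\le2\|x-P(x)\|+2\|x'-P(x')\|. \tag{10}$$
Put $\rho_0=\|x^1-P(x^0)\|$, $\rho_1=\|x^1-P(x^1)\|$ and $V_1=V(x^1)$. Then $E\rho_0^2\le\Delta/N_0$. For any $x$, with $t=\|x-P(x)\|$, (10) gives
$$f(x)\ge t^2+V_1^2-4\theta V_1(t+\rho_1)\ge f(x^1)-(\rho_1+2\theta V_1)^2 .$$
Since $\|x^1-x^0\|\le\sqrt\Delta+\rho_0$, we have
$$\rho_1\le\rho_0+\theta(\sqrt\Delta+\rho_0),\qquad V_1\le\sqrt\Delta+\theta(\sqrt\Delta+\rho_0).$$
Thus $\rho_1+2\theta V_1\le4\theta\sqrt\Delta+2\rho_0$, and
$$Ef(x^1)-\inf f\le32\theta^2\Delta+\varepsilon^2\le32(1+\chi)\varepsilon^2,\qquad Ef(x^1)\le10\Delta. \tag{11}$$

By Lemma 1 a), $g^k=2\big(x^k-P(x^0)-\frac1N\sum_jY_j(x^k)\big)$ belongs to $\partial f(x^k)$. By (10),
$$\frac1N\sum_j\|Y_j(x)\|^2\le2\theta^2\|x-x^0\|^2+2\theta^2f(x)\le18\theta^2(f(x)+\Delta).$$
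Therefore, as long as $Ef(x^k)\le11\Delta$,
$$E\|\hat g^k-g^k\|^2\le\frac{4\Delta}{N_0}+\frac{864\,\theta^2\Delta}{N_1}\le10^{-4}\varepsilon^2. \tag{12}$$
The projection in S2 satisfies $(\hat g^k)^T(x^{k+1}-x^k)\le-16\|x^{k+1}-x^k\|^2$. Lemma 1 b) and Young's inequality then yield
$$f(x^{k+1})\le f(x^k)-8\|x^{k+1}-x^k\|^2+\|\hat g^k-g^k\|^2/12. \tag{13}$$
As $10^{-4}\varepsilon^2K/12\le\Delta$, induction on (11)–(13) shows that (12) holds for all $k\le K$.

Finally, (3) gives $r(x^k)\le16\|x^{k+1}-x^k\|+\|\hat g^k-g^k\|$. By (13),
$$r(x^k)^2\le64(f(x^k)-f(x^{k+1}))+8\|\hat g^k-g^k\|^2 .$$
Hence $\frac1K\sum_kE\,r(x^k)^2\le2056\cdot10^{-4}\varepsilon^2<\varepsilon^2/4$, and Markov's inequality completes the proof. □

We turn to the lower bound and consider one chain. Let $\xi=(a_1,c_1,\dots,a_T,c_T)$ and $s_t=a_t+c_t$. Let $H$ be the linear part of the map $\xi\mapsto\zeta$ in (4), so $\|H\|\le\sqrt{10}$. Write $\gamma$ and $\gamma'$ for the values of $\gamma_l$ at site and chain elements. Then $\gamma'\le1/(3200m)$. Define
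$$\psi(s)=\Big(\frac{\sqrt5\,(1/2+\gamma)}{\sqrt{1+s^2}}-\gamma\Big)s,\qquad \lambda=\frac1{200\sqrt{1+m\|\zeta\|^2/T}}-\gamma',$$
$$\Psi(\xi)=(\psi(s_1),\psi(s_1),\dots,\psi(s_T),\psi(s_T)),\qquad \varphi(\xi)=\Psi(\xi)+\lambda H^T\zeta .$$
Stationarity will reduce to the equation $\xi=\varphi(\xi)_+$. Without the term $\lambda H^T\zeta$, every site could be in either of the states $(0,0)$ and $(1,1)$. With it, only one of these $2^T$ patterns survives.

**Lemma 3.** *If $\xi\ge0$ and $\rho:=\|\xi-\varphi(\xi)_+\|\le1/3000$, then $\|\xi-\mathbf 1\|\le3\rho$.*

*Proof.* We first show that
$$|s-2\psi(s)_+|\ge\tfrac12\min\{s,|s-2|\},\qquad s\ge0. \tag{14}$$
This is clear if $\psi(s)<0$. Otherwise the left side equals $(1+2\gamma)s\,|1-\sqrt{5/(1+s^2)}|$. For $s\le1$ this is at least $s(\sqrt{5/2}-1)\ge s/2$. For $s\ge1$ it is at least
$$\frac{s(s+2)|s-2|}{1+s^2+\sqrt{5(1+s^2)}}\ge\frac{|s-2|}2 .$$

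Let $\iota_t=0$ if $s_t\le1$ and $\iota_t=1$ otherwise, and let $\iota_0=1$. Put $\bar\xi=(\iota_1,\iota_1,\dots,\iota_T,\iota_T)$. The corresponding vector in (4) is $\bar\zeta=(\iota_{t-1}-\iota_t)_t$. The identity
$$(a_t-b)^2+(c_t-b)^2=\tfrac12(s_t-2b)^2+\tfrac12(a_t-c_t)^2,$$
used with $b=\iota_t$ and with $b=\psi(s_t)_+$, shows together with (14) that $\|\xi-\bar\xi\|\le2\|\xi-\Psi(\xi)_+\|$. Since $|\lambda|\le1/200$, it follows that
$$\|\xi-\bar\xi\|\le2\rho+\frac{\sqrt{10}}{100}\|\zeta\|,\qquad \|\zeta-\bar\zeta\|\le7\rho+\frac{\|\zeta\|}{10}. \tag{15}$$

Call $t$ a *front* if $\iota_{t-1}=1$ and $\iota_t=0$, and let $k$ be the number of fronts. Because $\iota_0=1$, we have $\|\bar\zeta\|^2\le2k$. If $k=0$, then $\bar\xi=\mathbf 1$, and (15) gives first $\|\zeta\|\le8\rho$ and then the assertion.

Suppose that $k\ge1$. Now (15) gives
$$\|\zeta\|\le2\sqrt k,\qquad \|\xi-\bar\xi\|\le\sqrt k/10,\qquad \|\zeta-\bar\zeta\|\le\sqrt k/4 .$$
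So at most $8k/100$ fronts have $s_t>1/2$, and at most $k/4$ fronts have $\zeta_t<1/2$. At least $k/2$ fronts therefore satisfy both $s_t\le1/2$ and $\zeta_t\ge1/2$.

Since $k\le T$, the first term of $\lambda$ is at least $1/(200\sqrt{5m})\ge2\gamma'$. Since also $m\le T$,
$$\lambda\ge\frac1{400\sqrt{1+4mk/T}}\ge\frac1{400\sqrt{5k}} .$$
For $0\le s\le1/2$ we have $\psi(s)\ge s$. At each of the selected fronts, the component of $\varphi(\xi)$ that corresponds to $a_t$ is thus $\psi(s_t)+\lambda\zeta_t\ge a_t+\lambda/2$. Consequently
$$\rho\ge\frac\lambda2\sqrt{\frac k2}\ge\frac1{800\sqrt{10}}>\frac1{3000},$$
which is a contradiction. □

The next lemma carries this over to the complementarity problem.

**Lemma 4.** *Consider a problem that is $\eta$-close to the model, and let $x=(y,p)\ge0$ satisfy $r(x)\le\varepsilon_0:=\sqrt m/8000$. Then there are at least $3m/4$ chains in which $\|y_v-u_v\|\le1/100$ for every node $v$ of type 1 or 2.*

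*Proof.* By Lemma 1 a) and (3), there are $D_j\in\mathcal D(B_jx+b_j)$ such that
$$Q=\frac1N\sum_j\big[P_j(x)+B_j^TD_j(x-P_j(x))\big]$$
satisfies $\|x-Q_+\|=\|\min\{x,x-Q\}\|\le\varepsilon_0$. From $\|B_j\|\le1/4$ and $\|(b_j)_+\|\le\|x^0\|+1$ we get
$$\|Q\|\le\tfrac9{16}\|x\|+\tfrac54(\|x^0\|+1),$$
and therefore $\|x\|\le\bar R$. The entries of $[B_jx+b_j]_y$ are then at most $\bar R/4+1-\bar R<0$. So the $y$-parts of $P_j(x)$ and $D_j$ vanish.

Keep the matrices $D_j$ and replace the remaining data in $Q$ by (7). This changes $Q$ by $O(\eta)$. Write $z_l=z_l(y)$, let $D_{jl}$ be the block of $D_j$ for $p_l$, and put
$$\bar p_l=w_l(G_lz_l)_++(1-w_l)h_le_l\ge0 .$$
Then
$$Q_p=\bar p+O(\eta),\qquad Q_y=\frac1N\sum_j\ \sum_{l\text{ owned by }j}\Gamma_l^TD_{jl}\big(p_l-(G_lz_l)_+\big)+O(\eta).$$
The first relation implies $\|p-\bar p\|\le\varepsilon_0+O(\eta)$. In the second, substitute
$$p_l-(G_lz_l)_+=(p_l-\bar p_l)+(1-w_l)\big(h_le_l-(G_lz_l)_+\big).$$
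By (8), the terms $p_l-\bar p_l$ contribute a vector of norm at most $\|p-\bar p\|/4$. To the other terms we apply Lemma 2 with $s=[B_jx+b_j]_{p_l}$. Since $\|z_l\|\ge\tau$, we may take $\eta'=\eta(\bar R+1)/\tau=O(\eta)$. By the definitions of $h_l$ and $\gamma_l$, these terms contribute $F(y)+O(\sqrt\eta)$, where
$$F(y)=\sum_l\Big(\frac{\Lambda_l}{\sqrt{\delta_l^2+\|Z_l(y)\|^2}}-\gamma_l\Big)A_l^TZ_l(y).$$
For $C_0$ large enough we conclude that
$$\|y-F(y)_+\|\le\tfrac54\varepsilon_0+O(\sqrt\eta)\le\sqrt m/6000 .$$
Hence, for at least $3m/4$ chains, the part of $y-F(y)_+$ that belongs to the chain has norm at most $1/3000$.

Take such a chain and let $y'$ be its part of $y$. Let $U$ be the block diagonal matrix with columns $u_{11},u_{12},\dots,u_{T1},u_{T2}$. Then $\xi=U^Ty'\ge0$, and by (5) and (6) the corresponding part of $F(y)$ is $U\varphi(\xi)$. The columns of $U$ are nonnegative unit vectors with disjoint supports, so $(U\varphi(\xi))_+=U\varphi(\xi)_+$. Thus
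$$\|y'-U\xi\|^2+\|\xi-\varphi(\xi)_+\|^2\le3000^{-2}.$$
Lemma 3 now gives $\|y'-U\mathbf 1\|\le4/3000$. □

It remains to hide the vectors $u_v$. Let $0<\nu\le1/8$. Independently for every node, let $\beta_v\in\{0,1\}^d$ have independent entries with mean $\nu^2$, and set
$$u_v=\frac{\beta_v}{\|\beta_v\|},\qquad \sigma_v=\frac{\beta_v-\nu^2\mathbf 1}{\nu\sqrt d}.$$
If $\beta_v=0$, let $u_v$ be any nonnegative unit vector. The vector $u_v$ is nonnegative, as Lemma 4 requires, while the nearby vector $\sigma_v$ is centered, as the next proof requires.

Call $(v,v')$ an *edge* if $u_vu_{v'}^T$ occurs in (5) or (6). There are at most $5mT$ edges. The *random problem* is defined by (5)–(7) after two replacements. Each constant vector $u_{14}$ in (6) becomes $\sigma_{14}$, and each matrix $u_vu_{v'}^T$ becomes
$$X_{vv'}=\sigma_v\sigma_{v'}^T+\nu W_{vv'} .$$
Here the $W_{vv'}\in R^{d,d}$ have independent $\mathcal N(0,1/d)$ entries and are independent of each other and of the $\beta_v$. The matrices $G_l$ and the point $x^0$ are not random.

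Let $\mathcal G$ be the event that $\|\sigma_v-u_v\|\le2\nu$ for all nodes and $\|W_{vv'}\|\le3$ for all edges. For $\beta_v\ne0$,
$$\|\sigma_v-u_v\|\le\nu+\Big|\frac{\|\beta_v\|}{\nu\sqrt d}-1\Big| .$$
Also, $\|W_{vv'}\|>3$ has probability at most $2e^{-d/2}$, see Vershynin [16]. So the probability of $\mathcal G$ tends to one as $d\to\infty$.

On $\mathcal G$ the random data differ from those of the model by $O(\nu)$. We fix $\nu$, independently of $d$, so that the random problem is $\eta/2$-close to the model on $\mathcal G$. Its matrices are symmetric. The bound (9) remains valid on $\mathcal G$, because its proof used the maps $Z_l$ only through $\|Z_l(0)\|\le2$.

**Lemma 5.** *Fix $K$. Suppose that a method makes $K$ calls to the random problem, $K_i$ of them with $j\in J_i$, and returns $(\hat y,\hat p)$. With probability tending to one as $d\to\infty$, uniformly over all methods, the event $\mathcal G$ occurs and*
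$$\|\hat y_v-u_v\|\ge\sqrt3/2\quad\text{for all }v=(i,t,1),(i,t,2)\text{ with }t>K_i .$$

*Proof.* Assign level $t$ to the nodes $(i,t,1),(i,t,2),(i,t,3)$ and level $t-1$ to the node $(i,t,4)$. We give the method extra information. The vectors $\sigma_v$ of level 0 are disclosed at the start, and they determine all $q_j$. In the $t$-th call with $j\in J_i$, after the query has been chosen, the vectors $\sigma_v$ of level $t$ in chain $i$ are disclosed.

A call to scenario $j$ *uses* the edges of the elements owned by $j$. It can be answered from one product with $X_{vv'}$ and one with $X_{vv'}^T$ for each used edge. The vectors to be multiplied are determined by the query. We reveal all these products.

Call a used edge *hidden* if one of its ends is still undisclosed after the disclosure in that call. Then

$(*)$ both ends of a hidden edge were undisclosed when the query was chosen.

This is clear for an edge within one level. Any other edge joins levels $t'-1$ and $t'$ of some chain $i$, and is used only by scenarios in $J_i$. In the $t$-th call to $J_i$ it is hidden only if $t'-1\ge t$, which proves $(*)$.

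Next we describe the law of the products, taken one at a time in a fixed order. For an edge with $X=X_{vv'}$ and $W=W_{vv'}$, let $\Pi$ project onto the orthogonal complement of the vectors to which $X$ has already been applied. Define $\Pi'$ in the same way for $X^T$. The past determines $X-\Pi'X\Pi$. A new product $Xz$ is therefore equivalent to the *innovation* $\Pi'X\tilde z$, where $\tilde z=\Pi z/\|\Pi z\|$, or $\tilde z=0$ if $\Pi z=0$.

Conditionally on $\sigma=(\sigma_v)_v$ and the past, the matrices $\Pi'W\Pi$ of the various edges are independent and are distributed as the same projections of fresh Gaussian matrices. This follows by induction, because $\Pi'W\tilde z$ and $\Pi'W(\Pi-\tilde z\tilde z^T)$ are conditionally independent. So the innovation has the conditional law
$$\mathcal N\big((\sigma_{v'}^T\tilde z)\,\Pi'\sigma_v,\ \nu^2\Pi'/d\big). \tag{16}$$
Products with $X^T$ are treated symmetrically. In both cases $\tilde z$ is determined as soon as the query is chosen.

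Let $\mathcal T_k$ consist of the seed, the disclosed vectors and the innovations after $k$ calls. Let $\mathbb P_k$ be the joint law of $(\sigma,\mathcal T_k)$. Define $\mathbb Q_k$ by the same recursion, except that the mean in (16) is replaced by zero on hidden edges. Under $\mathbb Q_k$ the transcript is generated from disclosed vectors only. Hence, given $\mathcal T_k$, every undisclosed $\sigma_v$ has its original distribution under $\mathbb Q_k$. Let $I_k$ be the relative entropy of $\mathbb P_k$ with respect to $\mathbb Q_k$, so $I_0=0$.

For a fixed $z$ with $\|z\|\le1$, put $S=\nu\sqrt d\,\sigma_v^Tz$. Hoeffding's lemma [2] gives $Ee^{tS}\le e^{t^2/8}$. With an independent standard Gaussian variable $g$, we obtain
$$Ee^{S^2}=Ee^{\sqrt2gS}\le Ee^{g^2/4}=\sqrt2 .$$
Now let $z$ be determined by $\mathcal T_k$, with $\|z\|\le1$. The variational inequality $E_{\mathbb P_k}Y\le I_k+\ln E_{\mathbb Q_k}e^Y$, see [2], yields
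$$E_{\mathbb P_k}\big[(\sigma_v^Tz)^2\,;\ v\text{ undisclosed after }k\text{ calls}\big]\le\frac{I_k+1}{\nu^2d}. \tag{17}$$

We always have $\|\sigma_v\|\le1/\nu$. So the relative entropy of (16) with respect to its centered version is at most $d(\sigma_{v'}^T\tilde z)^2/(2\nu^4)$. A call involves at most $10mT$ products, and only hidden edges contribute. The chain rule for relative entropy, $(*)$ and (17) give
$$I_{k+1}\le I_k+5mT\nu^{-6}(I_k+1).$$
Thus $I_K+1\le(1+5mT\nu^{-6})^K$. This bound depends neither on $d$ nor on the method.

Apply (17) with $k=K$ to the normalized nonzero blocks of $\hat y$, and use Markov's inequality. Outside an event of probability at most $32mT(I_K+1)/(\nu^2d)$, all undisclosed nodes of types 1 and 2 satisfy $|\sigma_v^T\hat y_v|\le\|\hat y_v\|/4$. On $\mathcal G$ this implies $u_v^T\hat y_v\le\|\hat y_v\|/2$, and so
$$\|\hat y_v-u_v\|^2\ge\|\hat y_v\|^2-\|\hat y_v\|+1\ge3/4 . \qquad\square$$

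We can now prove the main lower bound.

**Theorem 2.** *There is an absolute constant $C_1$ such that the following holds. Let $N\ge2$, $0<\theta\le1/2$ and $\Delta,\varepsilon>0$, and suppose that $T:=\lfloor10^{-13}\chi\rfloor\ge2$. For every method that makes at most $\frac12T\min\{N,T\}$ calls, there is a problem satisfying A1, with symmetric matrices $M_j$, on which the output is, with probability at least $9/10$, at distance at least $\theta\sqrt\Delta/600$ from*

a) *every $\varepsilon$-stationary point, and*

b) *every $x\ge0$ such that $\|\min\{x,\nabla f(x,\mu)\}\|\le\varepsilon$ for some $\mu>0$ with $\sqrt n\,\mu\le\varepsilon(\varepsilon^2/\Delta)^{C_1}$.*

*Proof.* Take the random problem with $m=\min\{N,T\}$, and multiply $x^0$ and all $b_j$ by
$$\alpha=\frac\theta{300}\sqrt{\frac\Delta{mT}} .$$
Under this scaling, points, smoothing parameters and stationarity residuals are multiplied by $\alpha$, and function values by $\alpha^2$. Calls to the scaled and the unscaled problem are equivalent. By (9), the scaled problem satisfies A1 on $\mathcal G$.

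The choice of $T$ gives $\varepsilon/\alpha\le10^{-4}\sqrt m$. In particular $\alpha\ge\varepsilon\theta/T$. Since $\theta/T\ge\varepsilon^2/\Delta$, the constant $C_1=C_0+1$ satisfies $\varepsilon(\varepsilon^2/\Delta)^{C_1}\le\alpha\eta$.

We now work with the unscaled problem, on the event $\mathcal G$. A point $x$ as in a) satisfies the hypothesis of Lemma 4. For a point as in b), the unscaled smoothing parameter satisfies $\sqrt n\mu\le\eta$. By Lemma 1 c), there is then a problem that is $\eta$-close to the model and has
$$r(x)\le10^{-4}\sqrt m+2\eta\le\sqrt m/8000 .$$
In both cases, the blocks $y_v$ of $x$ are within $1/100$ of $u_v$ at $3mT/4$ sites or more.

We may assume that the method makes exactly $K=\lfloor mT/2\rfloor$ calls. Choose $d$ so large that the event in Lemma 5 has probability at least $9/10$. At most $\sum_iK_i\le mT/2$ sites $(i,t)$ have $t\le K_i$. On that event there are therefore at least $mT/4$ sites at which both blocks satisfy
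$$\|\hat y_v-y_v\|\ge\sqrt3/2-1/100>1/\sqrt2 .$$
The distance from the output to $x$ is thus at least $\sqrt{mT}/2$, simultaneously for all such $x$. After scaling, this distance is $\theta\sqrt\Delta/600$.

The event in Lemma 5 is contained in $\mathcal G$, so its probability conditional on $\mathcal G$ is also at least $9/10$. By averaging, there is a fixed problem in $\mathcal G$ for which the conclusion holds with probability at least $9/10$ over the seed. □

**Remark.** The distance in Theorem 2 does not depend on $\varepsilon$. Taking $\varepsilon$ small shows that, for any number of calls, some problem keeps the output at distance $\theta\sqrt\Delta/600$ from all Clarke stationary points, with probability at least $9/10$. So Theorem 3 of [12] cannot be strengthened to a dimension-free rate for the distance to the stationary set, even for two symmetric scenarios. Solving the scenarios separately does not help either. In the hard problems, scenario $j$ has the solution $(-q_j)_+$ by (7), and the proof gives all $q_j$ to the method in advance.

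The last theorem combines the bounds.

**Theorem 3.** *Let $N\ge2$, $0<\theta\le1/2$ and $0<11\varepsilon^2\le\Delta$. Consider the least number of calls with which some method finds an $\varepsilon$-stationary point with probability at least $2/3$ on every problem satisfying A1, in every dimension. This number lies between two positive absolute constant multiples of*
$$\min\{N,\Delta/\varepsilon^2\}+\chi\min\{N,\chi\} .$$
*The same holds if all $M_j$ are required to be symmetric.*

*Proof.* The upper bound is Theorem 1.

The first term of the lower bound comes from a standard mean estimation argument. Let $m=\min\{N,\lfloor\Delta/(11\varepsilon^2)\rfloor\}\ge1$, and take disjoint sets $J_1,\dots,J_m$ of $\lfloor N/m\rfloor$ scenarios each. Split $R^{md}$ into $m$ blocks, and choose a coordinate vector in each block, independently and uniformly. For $j\in J_i$, let $b_j$ be $\sqrt\Delta$ times the $i$-th chosen vector. Let $b_j=0$ for the remaining scenarios, and take $M_j=I$ and $x^0=0$. Then A1 holds, and (3) gives $r(x)\ge\|x-\bar b\|$ with $\bar b=\frac1N\sum_jb_j$.

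After at most $m/2$ calls, at least $m/2$ of the sets $J_i$ are untouched. Given the answers, their chosen coordinates are still uniform. At most four entries of a vector exceed half of its norm. So with probability at least $1-4m/d$, in every untouched block the chosen entry of the output $\hat x$ is at most half the norm of that block. Each block of $\bar b$ has norm at least $\sqrt\Delta/(2m)$. As at the end of the proof of Lemma 5,
$$\|\hat x-\bar b\|^2\ge\frac m2\cdot\frac34\cdot\frac\Delta{4m^2}=\frac{3\Delta}{32m}>\varepsilon^2 .$$
Taking $d=40m$ shows that more than $m/2$ calls are necessary.

If $\chi\ge2\cdot10^{13}$, Theorem 2 gives the second term of the lower bound. Otherwise the second term is bounded by an absolute constant and is absorbed by the first. □

For $2\le N\le\chi$ the optimal cost is thus of order $N\chi$, and Algorithm 1 attains it with the full sample in every iteration. Under A1, using fewer scenarios can reduce the dimension-free worst-case cost by more than a constant factor only when $N$ is much larger than $\theta^2\Delta/\varepsilon^2$.

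## References

[1] Y. Arjevani, Y. Carmon, J.C. Duchi, D.J. Foster, N. Srebro and B. Woodworth, *Lower bounds for non-convex stochastic optimization*, Math. Program. 199 (2023), pp. 165-214.

[2] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[3] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. 184 (2020), pp. 71-120.

[4] X. Chen and M. Fukushima, *Expected residual minimization method for stochastic linear complementarity problems*, Math. Oper. Res. 30 (2005), pp. 1022-1038.

[5] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] N. Emmenegger, R. Kyng and A.N. Zehmakan, *On the oracle complexity of higher-order smooth non-convex finite-sum optimization*, Proc. AISTATS (2022), arXiv:2103.05138.

[7] C. Fang, C.J. Li, Z. Lin and T. Zhang, *SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator*, Adv. Neural Inf. Process. Syst. 31 (2018).

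[8] T. Figiel, J. Lindenstrauss and V.D. Milman, *The dimension of almost spherical sections of convex bodies*, Acta Math. 139 (1977), pp. 53-94.

[9] S. Ghadimi, G. Lan and H. Zhang, *Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization*, Math. Program. 155 (2016), pp. 267-305.

[10] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, Adv. Neural Inf. Process. Syst. 26 (2013).

[11] N. Krejić and N. Krklec, *Line search methods with variable sample size for unconstrained optimization*, J. Comput. Appl. Math. 245 (2013), pp. 213-231.

[12] N. Krejić, N. Krklec Jerinkić and S. Rapajić, *Barzilai-Borwein method with variable sample size for stochastic linear complementarity problems*, Optimization 65 (2016), pp. 479-499.

[13] Y. Peng, Z. Tang and W. Jia, *Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness*, arXiv:2609.00045 (2026).

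[14] E. Price and D.P. Woodruff, *Lower bounds for adaptive sparse recovery*, Proc. SODA (2013).

[15] M. Simchowitz, A. El Alaoui and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, Proc. STOC (2018), arXiv:1804.01221.

[16] R. Vershynin, *Introduction to the non-asymptotic analysis of random matrices*, in Compressed Sensing, Cambridge University Press, Cambridge, 2012, pp. 210-268.

[17] Z. Wang, K. Ji, Y. Zhou, Y. Liang and V. Tarokh, *SpiderBoost and momentum: Faster variance reduction algorithms*, Adv. Neural Inf. Process. Syst. 32 (2019).

[18] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Adv. Neural Inf. Process. Syst. 29 (2016).

[19] C. Zhang and X. Chen, *Smoothing projected gradient method and its application to stochastic linear complementarity problems*, SIAM J. Optim. 20 (2009), pp. 627-649.

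[20] D. Zhou and Q. Gu, *Lower bounds for smooth nonconvex finite-sum optimization*, Proc. ICML (2019), arXiv:1901.11224.
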